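# Exact conditions for the divergence of interval Krawczyk methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Jacobian enclosures, with nonsingular preconditioners, for which the Krawczyk method and its modifications discard every box without a zero. For midpoint expansion the condition is strictly weaker than strong regularity, which is necessary for convergence. A strict form of the condition and a Lipschitz continuous enclosure give a doubly logarithmic bound for the number of steps. We also obtain explicit step bounds, and sharp dimension-free thresholds for the interval Newton method with an enclosure centred at the identity.

## Introduction

Many of the boxes examined by a verified method for nonlinear systems or for global optimization contain no solution. An interval iteration discards such a box by producing an empty intersection. This event is called divergence, and one wants to know when it occurs and how many steps it takes.

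Let $[A]$ enclose the Jacobian over the starting box, with midpoint $A_c$ and radius $\Delta_A$. Put
$$T=|I-IGA([A])\cdot[A]|,\qquad R=|A_c^{-1}|\,\Delta_A ,$$
where $IGA$ is the interval Gaussian algorithm. Alefeld proved convergence or divergence of the interval Newton method for $\rho(T)<1$ in [1], and its quadratic divergence in [2]. Ibraev [6, Theorem 5] established quadratic divergence of Krawczyk's method [8] for $\rho(2T)<1$, or for $\rho(T)<1$ if midpoints are used. He proved a similar theorem for a version with LU factorization [6, Theorem 9]; compare Alefeld and Platzöder [3]. The weakest condition we know for the Krawczyk method is due to Neumaier [11, Section 5.2]. With midpoints and the fixed preconditioner $A_c^{-1}$, it suffices that $[A]$ is strongly regular, i.e. $\rho(R)<1$. In all these results divergence is derived from the hypothesis that also gives convergence.

In this work we separate the two properties. We replace the hypotheses of Ibraev's theorems by a condition that is necessary and sufficient for divergence, provided that the inverses or factorizations used by the method exist. For midpoints the condition has an explicit form. If, for instance, $R$ is irreducible, the simplified Krawczyk method diverges on all zero-free problems with enclosure $[A]$ if and only if $\rho(R)\le 1$, or $\rho(R)>1$ and the inverses in
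$$|\tilde A^{-1}A_c|\le (R-I)^{-1}$$
exist and satisfy this inequality for all $\tilde A\in[A]$. Convergence, in contrast, requires $\rho(R)<1$. For the method which updates the Jacobian, the condition has to be imposed on all interval matrices contained in $[A]$. It can still hold when $\rho(R)>1$.

The work is arranged as follows. Section 1 contains notation and lemmas. Section 2 gives the exact condition. In Section 3 we bound the number of steps explicitly in the convergent case, assuming a Lipschitz continuous enclosure. Section 4 gives an attained step bound for the simplified method, which also applies to some singular enclosures. Section 5 treats the Newton method. For $A_c=I$ and midpoints its dimension-free thresholds for $\rho(R)$ are $1/2$ for divergence and $(\sqrt5-1)/2$ for convergence. Section 6 contains two examples.

## 1 Notations and Preliminaries

Arithmetic is exact. By $m(\cdot)$, $d(\cdot)$ and $|\cdot|$ we denote midpoint, diameter and absolute value. These and all inequalities are understood componentwise. Further, $e=(1,\dots,1)^T$, $e_j$ is the $j$-th unit vector, $\|\cdot\|$ is the largest absolute value of an entry, and $\langle L\rangle$ is the comparison matrix of $L$. We write $A_c=m([A])$ and $\Delta_A=d([A])/2$. The result of the interval Gaussian algorithm without pivoting is $IGA([A],b)$. A matrix right-hand side is treated column by column, and $IGA([A])=IGA([A],I)$. The Perron–Frobenius theory is used without further mention.

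A *problem* consists of a box $[x]^0$, a continuously differentiable mapping $f:[x]^0\to\mathbb R^n$, and an inclusion monotone inclusion function $F'$ for $f'$. Boxes may have components of diameter zero. The problem is *zero-free* if $f$ has no zero in $[x]^0$. Where stated, we assume
$$\|d(F'([x]))\|\le\lambda\|d([x])\|,\qquad [x]\subseteq[x]^0. \tag{L}$$
For $x,y\in[x]$ the matrix $\delta f(x,y)=\int_0^1f'(y+t(x-y))\,dt$ lies in $F'([x])$, and $f(x)-f(y)=\delta f(x,y)(x-y)$.

We fix $\theta\in[0,1]$ and put $a=1+\theta$. A point $\check x$ is *admissible* for $[x]$ if $|\check x-m([x])|\le\frac\theta2d([x])$. Thus $\theta=0$ means midpoints and $\theta=1$ arbitrary points. For boxes $[x]^k$ with admissible points $\check x^k$ we put
$$d^k=d([x]^k),\qquad w^k=|[x]^k-\check x^k|\le\tfrac a2d^k .$$

For the Krawczyk method let $G(B)=|B^{-1}|$, defined for nonsingular $B$. For the modified method let $G(B)=\langle U\rangle^{-1}\langle L\rangle^{-1}$, defined if $B=LU$ with $L$ unit lower triangular and $U$ nonsingular upper triangular. In both cases $G$ is continuous and $|B^{-1}|\le G(B)$. If $IGA([A])$ exists, $G$ is defined on all of $[A]$. With $R([B])=G(B_c)\Delta_B$, the two operators
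$$\check x-B_c^{-1}f(\check x)+(I-B_c^{-1}[B])([x]-\check x),\qquad \check x-U\backslash\{L\backslash\{f(\check x)-(B_c-[B])([x]-\check x)\}\},$$
where $B_c=LU$ and $\backslash$ denotes substitution, take the common form
$$K=\check x-B_c^{-1}f(\check x)+[-1,1]\,R([B])\,|[x]-\check x| . \tag{1.1}$$
Sections 2–4 apply to both choices of $G$.

The iteration is $[x]^{k+1}=K\cap[x]^k$. The *full method* uses $[B]=F'([x]^k)$, and the *simplified method* uses $[B]=F'([x]^0)$. A method *diverges* if some $[x]^k$ is empty, and *converges* if the boxes tend to a zero of $f$. The simplified modified method of [6] keeps the first factorization but updates $F'$. Its operator is contained in that of our simplified method and equals it on $[x]^0$, so Theorems 1a) and 4 hold for it with the same proofs.

The identity
$$x-B_c^{-1}f(x)=\check x-B_c^{-1}f(\check x)+B_c^{-1}(B_c-\delta f(x,\check x))(x-\check x)$$
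shows that
$$x-B_c^{-1}f(x)\in K\qquad\text{for all }x\in[x]. \tag{1.2}$$
In particular no zero is lost. For an affine mapping with matrix $\tilde A\in[A]$ and a box with $d([x]^0)\ne0$, we will use the inclusion function
$$F'([x])=\tilde A+\frac{\|d([x])\|}{\|d([x]^0)\|}\,([A]-\tilde A). \tag{1.3}$$
It is inclusion monotone, satisfies (L), and has $F'([x]^0)=[A]$.

**Lemma 1.** *If $IGA([A])$ exists, then $T\ge2|A_c^{-1}|\Delta_A$.*

*Proof.* Let $C=A_c^{-1}$ and fix $i,j$. Choose $z$ with $|z|=\Delta_Ae_j$ and $|(Cz)_i|=(|C|\Delta_A)_{ij}$. Changing its sign if necessary, we have $(Cz)_j\le0$. The matrices $A_t=A_c+tze_j^T$, $|t|\le1$, belong to $[A]$ and are nonsingular, so $1+(Cz)_j>0$. Now $A_1^{-1}\in IGA([A])$ and
$$(I-A_1^{-1}A_{-1})e_j=\frac{2Cz}{1+(Cz)_j}.$$
The $i$-th component gives the assertion. □

The matrix in [6, Theorem 9] is formed like $G(A_c)\,d([A])$, but from the interval factors of $[A]$, so it too is at least $2R([A])$. Hence the hypotheses of Theorems 5 and 9 of [6] imply $a\rho(R([A]))<1/2$.

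The next lemma is a case of a perturbation theorem of Neumaier [11, Section 4.5]. We include a proof.

**Lemma 2.** *Let $G(B)$ be defined, $|B'-B|\le H$ and $\rho(G(B)H)<1$. Then $G(B')$ is defined and $G(B')\le(I-G(B)H)^{-1}G(B)$.*

*Proof.* For $G(B)=|B^{-1}|$ use the Neumann series. In the other case put $W=G(B)^{-1}$. We show by induction on $n$ that there are triangular factorizations $B'=L'U'$ and $W-H=\hat L\hat U$ with $\hat L\le\langle L'\rangle$, $\hat U\le\langle U'\rangle$ and a positive diagonal of $\hat U$. Inverting these M-matrices then gives $G(B')\le(W-H)^{-1}$, as required. Write
$$B=\begin{pmatrix}\alpha&u^T\\c&B_{22}\end{pmatrix},\quad H=\begin{pmatrix}h&h_u^T\\h_c&H_{22}\end{pmatrix},\quad W=\begin{pmatrix}|\alpha|&-|u|^T\\-|c|&|c||u|^T/|\alpha|+G(Z)^{-1}\end{pmatrix},$$
where $Z=B_{22}-cu^T/\alpha$. We have $h/|\alpha|\le(G(B)H)_{11}<1$. So $0<|\alpha|-h\le|B'_{11}|$, and the asserted inequalities hold in the first column of $\hat L$ and the first row of $\hat U$.

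For $0\le t\le1$ the matrix $W-tH$ is nonsingular. Its Schur complement is $G(Z)^{-1}-H_Z(t)$, where
$$H_Z(t)=tH_{22}+\frac{(|c|+th_c)(|u|+th_u)^T}{|\alpha|-th}-\frac{|c||u|^T}{|\alpha|}\ge0 .$$
Hence $\rho(G(Z)H_Z(t))$ never equals $1$. It is continuous and vanishes at $t=0$, so it is less than $1$ at $t=1$. Expanding the Schur complement $Z'$ of $B'$ in powers of the entries of $B'-B$ gives $|Z'-Z|\le H_Z(1)$. The induction hypothesis now applies to $Z$, $Z'$ and $H_Z(1)$. □

**Lemma 3.** *Let $R=R([A])$ be defined and $Ru\le\beta u$ with $u>0$, $\beta<1$. For $[B]\subseteq[A]$ put $S=G(A_c)\Delta_B$ and $V=R-S$. Then $G(B_c)$ is defined,*
$$|A_c^{-1}B_c|\le I+V,\qquad R([B])\le(I-V)^{-1}S,$$
*and $Su\le su$ implies $(I-V)^{-1}Su\le\frac{s}{1-\beta+s}u$. In particular $\rho(R([B]))\le\beta$.*

*Proof.* The first assertions follow from $|B_c-A_c|\le\Delta_A-\Delta_B$ and Lemma 2. Furthermore
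$$s(I-V)u\ge s(1-\beta)u+sSu\ge(1-\beta+s)Su .$$
Multiply by $(I-V)^{-1}\ge0$. For the last assertion take $s=\beta$. □

The next two lemmas build on the classical fixed point arguments for interval operators, see [9, 11].

**Lemma 4.** *Let $h\in[x]$ and $f'(x)\in[B]$ for all $x\in[x]$. If $f(h)+\tilde A(y-h)=0$ has a solution $y\in[x]$ for every $\tilde A\in[B]$, then $f$ has a zero in $[x]$.*

*Proof.* The sets $\Phi(x)=\{y\in[x]:f(h)+\delta f(x,h)(y-h)=0\}$ are nonempty and convex, and $\Phi$ has a closed graph. By Kakutani's theorem [7], such a correspondence on a compact convex set has a point $x\in\Phi(x)$. This point is a zero of $f$. □

**Lemma 5.** *Let $\check x\in[x]$, $w=|[x]-\check x|$, and let $[y]=\check x-b+[-t,t]$ meet $[x]$. Then*

*a) $d([y]\cap[x])\le w+t-|b|$;*

*b) for every continuous $g:[x]\to[y]$ there is $z\in[x]$ with $d([y]\cap[x])\le2t-|z-g(z)|$.*

*Proof.* a) If $b_i\ge0$, the $i$-th component of the intersection lies in $[\check x_i-w_i,\ \check x_i-b_i+t_i]$. The case $b_i<0$ is symmetric.

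b) Let $\pi$ be the componentwise projection onto $[x]$. By Brouwer's theorem there is $z=\pi(g(z))$. If $g_i(z)\neq z_i$, then $z_i$ is the endpoint of $[x]_i$ nearest to $g_i(z)$. The interval $[y]_i$ contains $g_i(z)$ and meets $[x]_i$. It therefore contains the segment from $z_i$ to $g_i(z)$, which the intersection removes except for $z_i$. □

**Lemma 6.** *Put $Q=|I-IGA([A],A_c)|$.*

*a) If $IGA([A])$ exists, then $Q\le T$ and $IGA([A],A_cb)\subseteq b+[-1,1]Q|b|$.*

*b) If $A_c=I$ and $\rho(\Delta_A)<1$, then $IGA([A])$ exists and $Q\le(I-\Delta_A)^{-1}-I$.*

*Proof.* a) Subdistributivity gives $IGA([A],Bb)\subseteq IGA([A],B)\,b$ for point data $B,b$. Apply this with $B=A_c$, and with $B=I$ and the columns of $A_c$ as $b$.

b) Write $[A]=I-[H]$. The algorithm computes $IGA([A],e_j)$ from $[H]$ and $e_j$ by sums, products, and the operation $t\mapsto1/(1-t)$ applied to updated diagonal entries of $[H]$. Run it with $[H]$, with $0$ and with $\Delta_A$. Denote corresponding intermediate results by $[t]$, $t_0$ and $t_1$. Initially $t_0\ge0$ and $|[t]-t_0|\le t_1-t_0$. Sums and products preserve these relations. So does the third operation, where $t_0=0$, and $t_1<1$ because the M-matrix $I-\Delta_A$ has positive pivots. The final relation is the assertion. □

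## 2 Divergence of the Krawczyk Method and its Modifications

Let $R=R([A])$ be defined. We call a triple of vectors $(r,h,p)$ *stationary* for $[A]$ if
$$0\ne r\ge0,\qquad|h|\le\theta r,\qquad r+|p|\le R(r+|h|). \tag{2.1}$$
By (1.1) this says that the box $[-r,r]$ is contained in $K$ when $\check x=h$ and $m(K)=p$.

**Definition 1.** *The matrix $[A]$ has property* (D) *if for every stationary triple and every $\tilde A\in[A]$ there is $y$ with*
$$\tilde A(y-h)=A_c(p-h),\qquad|y|\le r. \tag{2.2}$$
*It has property* (D\*) *if $y$ can always be chosen with $|y|<r$ in every component.*

**Theorem 1.** *Let an interval matrix $[A]$ be given.*

*a) Let $G(A_c)$ be defined. The simplified method diverges for all zero-free problems with $F'([x]^0)=[A]$ and all admissible points if and only if $[A]$ has property* (D).

*b) Let $G$ be defined on all of $[A]$. The full method diverges for all zero-free problems with $F'([x]^0)\subseteq[A]$ and all admissible points if and only if every $[B]\subseteq[A]$ has property* (D).

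*In a) and b) the condition remains necessary if only affine problems satisfying* (L) *are considered.*

*c) Let $G$ be defined on all of $[A]$, let $F'([x]^0)\subseteq[A]$ and assume* (L). *There is $\mu>0$, depending only on $[A]$ and $\lambda$, such that in every step of the full method*
$$\begin{aligned}d(K)&\le\mu\|d^k\|^2e,\\ \overline x-\underline K&\le\mu\|d^k\|^2e+Yf(\overline x),\\ \overline K-\underline x&\le\mu\|d^k\|^2e-Yf(\underline x),\end{aligned} \tag{2.3}$$
*where $[x]^k=[\underline x,\overline x]$, $K=[\underline K,\overline K]$ and $Y=m(F'([x]^k))^{-1}$. If moreover every $[B]\subseteq[A]$ has property* (D\*) *and $\eta=\min_{[x]^0}\|f\|>0$, then the method diverges after at most*
$$\log_2\log_2(2+1/\eta)+c$$
*steps. Here $c$ depends only on $[A]$, $\theta$, $\lambda$ and $\|d^0\|$.*

*Proof.* First we prove sufficiency in a) and b). Suppose that no $[x]^k$ is empty. The nested boxes tend to a box $[z]$, which after a translation is $[-r,r]$. The enclosures used by the method are nested and tend to some $[B]\subseteq[A]$, with $[B]=[A]$ in case a). This matrix contains $f'(x)$ for all $x\in[z]$.

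A subsequence of the points $\check x^k$ tends to some $h$ with $|h|\le\theta r$. Put $p=h-B_c^{-1}f(h)$. Every $K$ contains $[z]$, so continuity gives $r+|p|\le R([B])(r+|h|)$. If $r=0$, then $h=p=0$ and $f(h)=0$. Otherwise the triple is stationary for $[B]$. Since $B_c(p-h)=-f(h)$, property (D) and Lemma 4 give a zero in $[z]$. In both cases the problem is not zero-free.

For necessity let (2.2) be unsolvable for some $[B]$, stationary triple $(r,h,p)$ and $\tilde A\in[B]$. Take
$$f(x)=\tilde A(x-h)-B_c(p-h),\qquad[x]^0=[-r,r],\qquad\check x^k=h,$$
with $F'$ formed from $[B]$ as in (1.3). This problem is zero-free. We have $m(K)=p$, so $[x]^k=[x]^0$ for all $k$.

Now we prove c). The first inequality in (2.3) follows from (1.1), (L) and the boundedness of $G$ on $[A]$. By (1.2) we have $\overline x-Yf(\overline x)\le\underline K+d(K)$ and $\underline x-Yf(\underline x)\ge\overline K-d(K)$. This gives the other two.

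Assume (D\*). We claim that there is $\kappa<1$, depending only on $[A]$ and $\theta$, such that
$$e^Td(K\cap[x])\le\kappa\,e^Td([x]) \tag{2.4}$$
in every step on a zero-free box with nonempty intersection. Otherwise there is a sequence of such steps, possibly from different problems, in which the quotient of the two sums tends to $1$. Translation, and simultaneous scaling of $x$ and $f$, bring the boxes into the form $[-r_j,r_j]$ with $e^Tr_j=1$. Let $[B]_j$, $h_j$ and $p_j$ be the enclosure, the expansion point and $m(K)$. The $p_j$ are bounded because the intersections are nonempty. By Lemma 4 there is $\tilde A_j\in[B]_j$ such that the solution $y_j$ of
$$\tilde A_j(y-h_j)=m([B]_j)(p_j-h_j)$$
lies outside $[-r_j,r_j]$.

All matrices in $[A]$ are nonsingular, so along a subsequence all these data converge, say to $r,[B],h,p,\tilde A,y$. The intersections tend to $[-r,r]$, hence $(r,h,p)$ is stationary for $[B]$. The vector $y$ is the unique solution of the equation in (2.2) for $[B]$, and $|y_i|\ge r_i$ for some $i$. This contradicts (D\*) and proves (2.4).

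By (2.4) there is $k_1$, depending only on the stated data, such that either the method has diverged after $k_1$ steps or $\mu\|d^{k_1}\|\le1/2$. Then (2.3) gives $\mu\|d^{k_1+j}\|\le2^{-2^j}$ as long as the boxes are nonempty. Finally, $[x]^{k+1}\ne\emptyset$ implies $|Yf(\check x^k)|\le(I+R([B]))w^k$. Hence $\eta\le c_1\|d^k\|$ with $c_1$ depending only on $[A]$. The step bound follows. □

If $a\rho(R([A]))<1$, then by Lemma 3 the mapping $G$ is defined on $[A]$ and no $[B]\subseteq[A]$ has a stationary triple. So (D\*) holds trivially. By Lemma 1, Theorem 1 therefore contains Theorems 5 and 9 of [6].

For midpoints, property (D) can be read off from $R$. By a *class* of $R$ we mean the index set of a diagonal block in its Frobenius normal form.

**Theorem 2.** *Let $\theta=0$, let $R=R([A])$ be defined and put $C=A_c^{-1}$. Then $[A]$ has property* (D) *if and only if every class $J$ with $\rho(R_{JJ})\ge1$ satisfies the following two conditions.*

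*(i) $R_{ij}=0$ for $j\in J$, $i\notin J$.*

*(ii) If $\rho(R_{JJ})>1$, then for all $\tilde A\in[A]$ the matrices $R_{JJ}-I$ and $(C\tilde A)_{JJ}$ are nonsingular and*
$$\big|((C\tilde A)_{JJ})^{-1}\big|\le(R_{JJ}-I)^{-1}.$$

*Property* (D\*) *holds if $\rho(R)<1$. For irreducible $R$ it also holds if $\rho(R)=1$, or if $\rho(R)>1$ and the inequality in (ii) is strict in every entry.*

*Proof.* Here $h=0$, stationarity means $|p|\le(R-I)r$, and (2.2) reads $C\tilde Ay=p$, $|y|\le r$.

Assume (D). If $0\ne r\ge0$ and $Rr\ge r$, then the choice $p=Rr-r$, $\tilde A=A_c$ gives
$$Rr\le2r. \tag{2.5}$$
Let $J$ be a class, and let $J'\subseteq J$ satisfy $\rho(R_{J'J'})\ge1$. Extend a nonnegative Perron vector of $R_{J'J'}$ by zeros to a vector $r$. Then $Rr\ge r$. By (2.5), $R_{ij}=0$ whenever $r_j>0$ and $r_i=0$. As $R_{JJ}$ is irreducible, the support of $r$ is $J$. This proves (i). It also shows that every proper principal submatrix of $R_{JJ}$ has spectral radius less than $1$.

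Let $\rho(R_{JJ})>1$, $j\in J$ and $J'=J\setminus\{j\}$. Following Fan's result on the sign of such inverses [4], put
$$r_j=1,\qquad r_{J'}=(I-R_{J'J'})^{-1}R_{J'j}\ge0,$$
and $r=0$ outside $J$. By (i), $(R-I)r=\sigma e_j$ for some $\sigma$. Multiplication by the positive left Perron vector of $R_{JJ}$ shows that $\sigma>0$. Since $j$ is arbitrary, $R_{JJ}-I$ is nonsingular, and $r_J/\sigma$ is the $j$-th column of its inverse. The triple $(r/\sigma,0,e_j)$ is stationary. So there is $y$ with $C\tilde Ay=e_j$ and $|y|\le r/\sigma$, and this $y$ is supported in $J$. This proves (ii).

Conversely, assume (i) and (ii), and let $|p|\le(R-I)r$. Let $J_0$ be the union of the classes with spectral radius less than $1$. By (i), $r_{J_0}+|p_{J_0}|\le R_{J_0J_0}r_{J_0}$. Hence $r$ and $p$ vanish on $J_0$, and we put $y_{J_0}=0$. For every other class, (i) now gives $|p_J|\le(R_{JJ}-I)r_J$.

If $\rho(R_{JJ})=1$, the left Perron vector shows that $p_J=0$, and we put $y_J=0$. If $\rho(R_{JJ})>1$, we put $y_J=((C\tilde A)_{JJ})^{-1}p_J$. Then
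$$|y_J|\le(R_{JJ}-I)^{-1}(R_{JJ}-I)r_J=r_J. \tag{2.6}$$
Since $|C\tilde A-I|\le R$, condition (i) yields $C\tilde Ay=p$. So (D) holds.

If $\rho(R)<1$, there is no stationary triple. Let $R$ be irreducible. For $\rho(R)=1$ a stationary triple has $p=0$ and $r>0$, so $y=0$ will do. In the last case $(R-I)r$ is nonnegative and nonzero, so (2.6) is strict. □

By (2.5), property (D) for midpoints forces $\rho(R)\le2$. Example 1 shows that values greater than $1$ do occur.

## 3 Convergence and Quadratic Divergence of the Krawczyk Method

In the convergent case the constants of Theorem 1c) can be made explicit. For $u>0$ we write $\|x\|_u=\max_i|x_i|/u_i$.

**Theorem 3.** *Let $R=R([A])$ be defined and put $C=A_c^{-1}$.*

*a) Each of the two methods is feasible and converges for all problems with $F'([x]^0)=[A]$ that have a zero, and for all admissible points, if and only if $a\rho(R)<1$.*

*b) Let $F'([x]^0)=[A]$ and $Ru\le\beta u$, where $u>0$ and $0<a\beta<1$. Suppose that, for some $\lambda>0$,*
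$$\|G(A_c)\Delta_{F'([x])}u\|_u\le\lambda\|d([x])\|_u,\qquad[x]\subseteq[x]^0.$$
*Put $\eta=\min_{[x]^0}\|Cf\|_u$ and*
$$D_0=\|d^0\|_u,\qquad s_k=\min\{\beta,\lambda D_k\},\qquad D_{k+1}=\frac{a\,s_k}{1-\beta+s_k}D_k .$$
*Then every nonempty box $[x]^k$, $k\ge1$, of the full method satisfies $\|d^k\|_u\le D_k$ and $\eta\le D_k$. Put $\mu=a\lambda/(1-\beta)$. If $0<\mu\eta\le1/2$, the method diverges after at most*
$$\left\lceil\frac{\max\{0,\log(2\mu D_0)\}}{\log(1/(a\beta))}\right\rceil+\log_2\log_2\frac1{\mu\eta}+1\quad\text{steps}.$$

*c) Let $\theta=0$, $0<\beta<1$, $\lambda D_0\ge\beta$ and $0<2\eta\le D_0$. There is a problem in $\mathbb R^3$ with these data for which $[x]^k\ne\emptyset$ and $\|d^k\|_u=D_k$ as long as $D_k\ge2\eta$.*

For midpoints and the fixed preconditioner $A_c^{-1}$, sufficiency in a) is Neumaier's theorem quoted in the introduction.

*Proof.* We begin with b). Let $\|d^k\|_u\le D_k$, $[B]=F'([x]^k)$ and $[x]^{k+1}\ne\emptyset$. With $S$ and $V$ from Lemma 3 put $t=(I-V)^{-1}Sw^k$. Since $Su\le s_ku$, that lemma gives
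$$R([B])w^k\le t,\qquad\|2t\|_u\le D_{k+1}.$$
Hence $\|d^{k+1}\|_u\le D_{k+1}$.

Let $p=m(K)$ and let $z$ be its projection onto $[x]^k$. Then $|z-p|\le t$, because $K$ meets $[x]^k$. From
$$f(z)=B_c(z-p)+(\delta f(z,\check x^k)-B_c)(z-\check x^k)$$
and $Sw^k=(I-V)t$ we obtain
$$|Cf(z)|\le(I+V)t+(I-V)t=2t .$$
Thus $\eta\le D_{k+1}$. The step bound follows from $D_{k+1}\le a\beta D_k$ and $\mu D_{k+1}\le(\mu D_k)^2$.

For a) let $a\rho(R)<1$. The argument above with $s_k=\beta$ needs no Lipschitz condition and proves convergence of the full method. For the simplified method we have $d^{k+1}\le aRd^k$. If $a\rho(R)\ge1$, let $r$ be a nonnegative Perron vector of $R$. Take $f(x)=A_cx$, $[x]^0=[-r,r]$, $\check x^k=\theta r$ and (1.3). Then $K=[-aRr,aRr]\supseteq[x]^0$, and the box never changes.

For c) put $r_k=D_k/2$, $u=e$, $M=I-\beta ee_1^T$ and $f(x)=Mx$. Let
$$F'([x])=M+[0,2s]\,ee_1^T,\qquad s=\min\{\beta,\lambda d([x]_1)\},$$
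$$[x]^0=[-r_0,r_0]\times[\eta,r_0]\times[-r_0,-\eta].$$
Then $A_c=I$, $Re=\beta e$, and the Lipschitz condition holds. Moreover $\|f(x)\|\ge(x_2-x_3)/2\ge\eta$, with equality at $(0,\eta,-\eta)^T$.

The matrix $B_c=I-(\beta-s)ee_1^T$ has $G(B_c)=B_c^{-1}$ and $B_c^{-1}e=e/(1-\beta+s)$. If $[x]^k_1=[-r_k,r_k]$, then $B_c\check x^k=f(\check x^k)$, and (1.1) gives $K=[-r_{k+1},r_{k+1}]^3$. By induction,
$$[x]^k=[-r_k,r_k]\times[\eta,r_k]\times[-r_k,-\eta]$$
as long as $r_k\ge\eta$. □

## 4 The Simplified Krawczyk Method

The next estimate needs no spectral condition. In each step the smallest residual is subtracted from the weighted diameter.

**Theorem 4.** *Let $[A]=F'([x]^0)$, let $R=R([A])$ be defined and put $C=A_c^{-1}$. Let $v>0$ and $\beta>0$ satisfy $v^TR\le\beta v^T$, and put*
$$q=a\min\{\beta,\tfrac{1+\beta}2\},\qquad D_0=v^Td^0,\qquad\eta=\min_{x\in[x]^0}v^T|Cf(x)| .$$

*a) In every step of the simplified method with $[x]^{k+1}\ne\emptyset$,*
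$$v^Td^{k+1}\le q\,v^Td^k-\eta. \tag{4.1}$$
*If $\eta>0$ and $(q-1)D_0<\eta$, then $[x]^k=\emptyset$ for all*
$$k>\frac{\log(1+(1-q)D_0/\eta)}{\log(1/q)},$$
*where the right-hand side means $D_0/\eta$ for $q=1$.*

*b) For all positive $\beta,D_0,\eta$ and all $n\ge2$ there are a problem with these data and admissible points such that*
$$v^Td^{k+1}=\min\{v^Td^k,\ q\,v^Td^k-\eta\}$$
*whenever the right-hand side is nonnegative. If $n$ is large enough, every such step with $d^{k+1}\ne0$ returns the smallest box containing*
$$\Sigma=\{x\in[x]^k:\ f(\check x^k)+\tilde A(x-\check x^k)=0\text{ for some }\tilde A\in[A]\}.$$

No valid step based only on $f(\check x^k)$ and $[A]$ can discard a point of $\Sigma$. So (4.1) cannot be improved, uniformly in $n$, by another preconditioner or another linear solver.

*Proof.* a) By (1.2), Lemma 5b) applies to $g(x)=x-Cf(x)$. Together with Lemma 5a) it gives, for some $z\in[x]^k$,
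$$d^{k+1}\le2Rw^k-|Cf(z)|,\qquad d^{k+1}\le w^k+Rw^k-|Cf(\check x^k)| .$$
Multiplication by $v^T$ yields (4.1). By induction a nonempty $[x]^k$ satisfies
$$0\le q^kD_0-\eta(1+q+\dots+q^{k-1}),$$
and the step bound follows.

b) Put $P=(ee^T-I)/(n-1)$, $\beta'=\min\{\beta,1\}$, $v=e/n$ and
$$f(x)=(I-\beta'P)x+\eta e,\qquad F'\equiv[A]=I+[-\beta,\beta]P,\qquad[x]^0=[0,D_0]^n .$$
Then $v^T|f(x)|\ge(1-\beta')v^Tx+\eta\ge\eta$, with equality at $0$. For the box $[0,D]^n$ choose $\check x=we$ with $w=aD/2$. As $(\beta+\beta')w=qD$, we get
$$K=[(\beta'-\beta)w-\eta,\ qD-\eta]^n .$$
The next box is $[0,D']^n$ with $D'=\min\{D,qD-\eta\}$, provided that $D'\ge0$.

By the Oettli–Prager criterion [12], a point $x$ of the box lies in $\Sigma$ if and only if
$$|x+(\eta-\beta'w)e|\le\beta P|x-we| .$$
Let $D'>0$ and $\beta w/(n-1)\le\min\{\eta,qD-\eta\}$. Then
$$|\eta-\beta'w|\le\beta w-\min\{\eta,qD-\eta\}\le\beta w-\frac{\beta w}{n-1}.$$
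So the criterion holds for $x=0$, and for $x=D'e_i$ in all rows other than $i$. In row $i$ it holds because $D'\in K_i$. Hence $[0,D']^n$ is the smallest box containing $\Sigma$.

The iteration either never changes the box or ends after finitely many steps. The values of $D$ do not depend on $n$, so one $n$ serves all steps. □

## 5 The Newton Method

The Newton method is
$$[x]^{k+1}=\big(\check x^k-IGA(F'([x]^k),f(\check x^k))\big)\cap[x]^k .$$
Its simplified form uses $F'([x]^0)$ throughout. Here convergence holds in a larger range than divergence.

**Theorem 5.** *Let $[A]=F'([x]^0)$, $C=A_c^{-1}$ and $R=|C|\Delta_A$. Suppose that $IGA([A])$ exists and that $v>0$ satisfies $v^TR\le\beta v^T$ and $v^TQ\le\gamma v^T$, with $Q$ from Lemma 6. Put $\eta=\min_{[x]^0}v^T|Cf|$. For both Newton methods the following holds.*

*a) If $\gamma<1$, then $v^Td^{k+1}\le\frac{a\gamma}{1+\gamma}v^Td^k$ for nonempty boxes, and $[x]^{k+1}=\emptyset$ once $a\,v^Td^k<2(1-\gamma)\eta$.*

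*b) If $\gamma\ge1$ and $[x]^0$ contains a zero, then $v^Td^{k+1}\le\frac a2\big(1+(\gamma-1)(1+\beta)\big)v^Td^k$.*

*c) Let $A_c=I$ and $\varrho=\rho(R)<1$. If $\varrho<1/2$, the methods diverge for every zero-free problem. If $a\varrho^2<1-\varrho$, they converge whenever there is a zero. If $\varrho>1/2$ or $a\varrho^2>1-\varrho$, respectively, the corresponding assertion fails in all sufficiently large dimensions.*

By Lemma 6a), part a) covers the hypothesis $\rho(T)<1$ of [1] and of [6, Theorem 3]. Its qualitative content also follows from Neumaier's theorem for regular inverses, which assumes that $0\notin IGA([A],b)$ for $b\ne0$ [10; 11, Section 5.2]. Part b) does not need that assumption. Part c) applies in particular after one preconditioning with $A_c^{-1}$.

*Proof.* Let $b=Cf(\check x^k)$. By inclusion monotonicity and Lemma 6a), the Newton operator is contained in $\check x^k-b+[-1,1]Q|b|$. Put $D=v^Td^k$, $D'=v^Td^{k+1}$ and $\omega=v^T|b|\ge\eta$. For a nonempty intersection, the diameter of this box and Lemma 5a) give
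$$D'\le2\gamma\omega,\qquad0\le D'\le\tfrac a2D+(\gamma-1)\omega. \tag{5.1}$$

a) Add $1-\gamma$ times the first inequality to $2\gamma$ times the second. This gives $(1+\gamma)D'\le a\gamma D$. The second inequality also gives $2(1-\gamma)\eta\le aD$.

b) If $x^*$ is a zero, then $b=C\,\delta f(\check x^k,x^*)(\check x^k-x^*)$. So $|b|\le(I+R)w^k$ and $\omega\le\frac a2(1+\beta)D$. Insert this into (5.1).

c) Choose $v>0$ and $\beta<1$ with $v^TR\le\beta v^T$ and $\beta$ as close to $\varrho$ as needed. By Lemma 6b) we may take $\gamma=\beta/(1-\beta)$. For $\beta<1/2$, part a) applies with the factor $a\beta<1$. For $\beta\ge1/2$, the factor in b) equals $a\beta^2/(1-\beta)$. This proves the positive assertions.

For the negative ones let $(Px)_i=x_{i+1}$, with indices modulo $n\ge2$, and take
$$F'\equiv[A]=I+[-\varrho,\varrho]P,\qquad f(x)=(I+\varrho P)x .$$
The box $IGA([A],e)$ contains the solutions of all systems $y_l=1+\varepsilon_ly_{l+1}$ with $|\varepsilon_l|\le\varrho$. If all $\varepsilon_l=\varrho$, then $y_i=1/(1-\varrho)$. If instead $\varepsilon_{i-1}=0$ and $\varepsilon_i=-\varrho$, and the others equal $\varrho$, then $y_i=1-\sigma$ with $\sigma=\varrho+\dots+\varrho^{n-1}$.

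Let $[x]^0=[\tau,\tau+1]^n$ with $\tau\ge0$, and $\check x^k=(\tau+a/2)e$. Every component of the Newton operator then has a lower bound at most $0$ and an upper bound at least
$$(\tau+a/2)\big(1+(1+\varrho)(\sigma-1)\big). \tag{5.2}$$
If $\varrho>1/2$, then $\sigma>1$ for large $n$, and (5.2) exceeds $\tau+1$ for large $\tau$. The zero-free box never changes. For $\tau=0$ the box contains a zero, and (5.2) tends to $a\varrho^2/(1-\varrho)$ as $n\to\infty$. If this limit exceeds $1$, the box again never changes for large $n$. □

## 6 Examples

In both examples we use midpoints.

**Example 1** (quadratic divergence without strong regularity). Let $G(B)=|B^{-1}|$ and
$$[A]=\begin{pmatrix}1+[-t,t]&1\\-1&1+[-t,t]\end{pmatrix},\qquad1\le t\le1.05 .$$
For $t=1$ this is a standard example of a regular matrix which is not strongly regular, see [11]. We have $R=\frac t2ee^T$ and $\rho(R)=t$. By Theorem 3a) convergence can fail. We show that nevertheless every $[B]\subseteq[A]$ has property (D\*).

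All determinants in $[A]$ are at least $g=2-t^2$, and $t^2-g^2<g^2/2$. Let the diagonal entries of $[B]$ have midpoints $b_i$ and radii $s_i\le t$. The numbers
$$\delta=1+b_1b_2,\qquad g_1=\delta-|b_2|s_1,\qquad g_2=\delta-|b_1|s_2$$
are determinants of matrices in $[A]$, hence at least $g$. We have
$$R([B])-I=\frac1\delta\begin{pmatrix}-g_1&s_2\\s_1&-g_2\end{pmatrix}.$$
So $\rho(R([B]))-1$ has the sign of $\Gamma=s_1s_2-g_1g_2$, and $\Gamma<g^2/2$. If $\Gamma\ge0$, then $R([B])$ is irreducible. If $\Gamma>0$, then for every $\tilde A\in[B]$
$$|\tilde A^{-1}B_c|\le\frac1g\begin{pmatrix}\delta+|b_1|s_2&s_2\\s_1&\delta+|b_2|s_1\end{pmatrix}\le\frac1g\begin{pmatrix}2\delta&s_2\\s_1&2\delta\end{pmatrix}<\frac\delta\Gamma\begin{pmatrix}g_2&s_2\\s_1&g_1\end{pmatrix}=(R([B])-I)^{-1}.$$
Theorem 2 gives (D\*) in all three cases. By Theorem 1 the Krawczyk method diverges for every zero-free problem with $F'([x]^0)\subseteq[A]$. Under (L) it needs at most $\log_2\log_2(2+1/\eta)+c$ steps.

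**Example 2** (a singular enclosure). Consider $f(x)=Mx+\phi(x)$. Here $M$ is symmetric with nonpositive off-diagonal entries and zero row sums, $\phi_i$ depends only on $x_i$, and $0\le\phi_i'\le2c$ on the box, with $c>0$. Such systems arise from Neumann problems for $\Delta u=\phi(u)$, for instance with $\phi(u)=u^3$.

The enclosure $[A]=M+[0,2c]I$ contains the singular matrix $M$. Hence $IGA([A])$ does not exist and $[A]$ is not strongly regular. However, $A_c=M+cI$ is an M-matrix, so $G(A_c)=A_c^{-1}$ for both choices of $G$. It follows that $R=c(M+cI)^{-1}$ and $e^TR=e^T$. Theorem 4 applies with $v=e$ and $q=1$. The simplified method, with the single factorization of $M+cI$, therefore discards every zero-free box after at most $D_0/\eta+1$ steps. This holds also for the Gauss–Seidel refinement of [5], or any other iteration, whenever its steps are contained in those of the simplified method.

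## Literature

[1] Alefeld, G., On the convergence of some interval-arithmetic modifications of Newton's method, SIAM J. Numer. Anal. 21, 363–372, 1984.

[2] Alefeld, G., Über das Divergenzverhalten des Intervall-Newton-Verfahrens, Computing 46, 289–294, 1991.

[3] Alefeld, G., Platzöder, L., A quadratically convergent Krawczyk-like algorithm, SIAM J. Numer. Anal. 20, 210–219, 1983.

[4] Fan, K., Some matrix inequalities, Abh. Math. Sem. Univ. Hamburg 29, 185–196, 1966.

[5] Hansen, E., Sengupta, S., Bounding solutions of systems of equations using interval analysis, BIT 21, 203–211, 1981.

[6] Ibraev, S., A new parallel method for verified global optimization, Dissertation, Universität Wuppertal, 2001.

[7] Kakutani, S., A generalization of Brouwer's fixed point theorem, Duke Math. J. 8, 457–459, 1941.

[8] Krawczyk, R., Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken, Computing 4, 187–201, 1969.

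[9] Moore, R. E., A test for existence of solutions to nonlinear systems, SIAM J. Numer. Anal. 14, 611–615, 1977.

[10] Neumaier, A., Interval iteration for zeros of systems of equations, BIT 25, 256–273, 1985.

[11] Neumaier, A., Interval Methods for Systems of Equations, Cambridge University Press, 1990.

[12] Oettli, W., Prager, W., Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, Numer. Math. 6, 405–409, 1964.
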